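# Structural Disparity Without a Generative Model: One Deep GNN Is Locally Minimax for All Subgroups at Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) often do well on the dominant homophily pattern of a graph and poorly on the rest. Whether one network can serve every pattern has mainly been studied through experiments and block models. We study it for arbitrary undirected graphs, features and labels, assuming a random training set of rate $\alpha$ and a large average degree $d$. Errors are weighted by degree.

Call a relabeling of the graph a *look-alike* if it changes the neighborhood statistics of the nodes by at most $\delta$ in root mean square. The statistics may be anything that a fixed Lipschitz GNN computes from the labels, including neighbors' classes and homophily ratios. Fix finitely many soft subgroups. For $\alpha d\gtrsim L^2$ we construct a GNN of depth $O(L)$ that takes the training labels as input and has the following property. Suppose some method, even one that sees the labels of all other nodes, guarantees certain subgroup errors on all look-alikes at $\delta=O(1/L)$. Then a randomized read-out of our network achieves those errors on the true labels, on all subgroups at once. The additive loss vanishes as $L$ and $\alpha d/L^2$ grow.

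We also give a convex index that determines the minimax overall error up to constant factors and an additive $O(1/(d\delta^2))$. Finally, depth $\Omega(1/\delta)$ and $\alpha d=\Omega(1/\delta^2)$ are necessary in the worst case. In the depth example, one layer classifies the homophilic majority, and the rest of the depth is needed to add the heterophilic minority.

## 1 Introduction

A GNN classifies a node by aggregating information from its neighbors. How useful this is depends on whether the neighbors tend to share the node's label (a *homophilic pattern*) or not (a *heterophilic pattern*). Mao et al. [1] observed that real graphs contain both patterns, and called this *structural disparity*. In their experiments GNNs beat feature-only models on the majority pattern and often lost on the minority pattern, while deeper GNNs gained mostly on the minority. They asked whether one GNN can benefit all nodes, and left the role of depth open. Later work has documented uneven accuracy across homophily levels [2, 3] and proposed node-wise experts [4]. It has also found that retraining only the classification head often recovers minority accuracy, at some cost to other nodes [3].

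However, the available theory rests largely on block models and on sufficient conditions for particular architectures [1, 4, 5, 6]. For a given graph, it does not say whether a failure on the minority is the fault of the network or is unavoidable.

A toy example shows what can be unavoidable. Take two nodes with the same features and the same neighbors, mostly of class 1. Let one node have class 1 and the other class 2, so that one is homophilic and the other heterophilic. Exchanging their labels changes nothing in what any node sees around it. No assumption about neighborhood statistics can tell the two labelings apart. If the two nodes have different neighbors, the exchange leaves a trace, although possibly a faint one. This suggests two questions. Are invisible relabelings the only obstacle to serving all subgroups? And how deep must a network be to use every visible trace?

**Present work.** We answer both questions for graphs of large average degree with a random training set.

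**First**, we construct one network that is locally minimax for all subgroups in a fixed finite family (Theorem 1). It matches, up to a small additive loss, every vector of subgroup errors that can be guaranteed on the look-alikes of the true labeling. Different trade-offs between subgroups need only different read-outs of the same hidden states.

**Second**, we determine when no trade-off is needed (Theorem 2). Up to constants, this happens exactly when one aggregation of some hidden node field separates the classes with a margin. Homophily and binary heterophily are two special choices of that field.

**Third**, we show that the network's requirements on depth and on labels are of optimal order in the look-alike tolerance (Theorems 3 and 4). The depth bound holds for networks of any width and with any weights.

The proof builds on the simulation argument of outcome indistinguishability [9, 10, 11] and on optimistic primal–dual updates [15, 16]. Appendix A separates what is borrowed from what is new.

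## 2 Preliminaries

**Semi-supervised node classification.** Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated. Its degrees are $d_v$ and its average degree is $d$. The features and the labeling $y\in[K]^V$, $K\ge2$, are arbitrary. Each node enters the training set independently with probability $\alpha$.

Node $v$ has weight $\pi_v=d_v/(nd)\le1/d$. For vector fields on $V$, put $\langle f,f'\rangle=\sum_v\pi_vf_v^\top f'_v$, with norm $\|f\|$. Mean aggregation,
$$(Pf)_v=\frac1{d_v}\sum_{u\sim v}f_u,$$
is a self-adjoint contraction. We identify class $k$ with the unit vector $\mathbf e_k$. A *soft labeling* $t$ assigns a probability vector $t_v$ on $[K]$ to each node. The homophily ratio of $v$ is $h_v=(Py)_v(y_v)$.

**Structural profile.** We describe neighborhood statistics by a fixed GNN that is run on the labels.

**Definition 1 (Probe).** A *probe* of order $r$ with constant $\Lambda\ge1$ gives, for each node $v$ and class $k$, a map $s\mapsto g_v(k,s)$ of a Euclidean space to itself. The space is split into $r$ blocks, and block $i$ of $g_v(k,s)$ depends only on blocks $1,\dots,i-1$ of $s$. We require
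$$|g_v(k,s)|\le1,\qquad |g_v(k,s)-g_v(k,s')|\le\Lambda|s-s'|.$$
For fields $s$ and $t$, define
$$T_st=P\Big[v\mapsto\sum_kt_v(k)\,g_v(k,s_v)\Big].$$
The *profile* $S(y)$ is the solution of $S=T_Sy$, computed block by block. We write $\Lambda_r=1+\Lambda+\dots+\Lambda^{r-1}$.

After rescaling, every $r$-layer mean-aggregation GNN with bounded Lipschitz messages and updates is a probe. The dependence on $v$ lets it use features and degrees. Two examples are central.

- The **label probe** has $r=\Lambda=1$ and $g_v(k,s)=\mathbf e_k$. Then $S(y)=Py$ lists each node's neighborhood label distribution.
- The **homophily probe** has $r=2$. Its blocks are $\mathbf e_k/\sqrt2$ and $\mathbf e_k\otimes\chi(\sqrt2\,s^1(k))/\sqrt2$, where $\chi$ is a Lipschitz partition of unity into homophily bins. The profile also lists the fraction of each node's neighbors in each class and bin. Averaging it over nodes gives the class-wise homophily histogram.

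**Node subgroups.** We fix $M$ subgroups, which may overlap. Subgroup $m$ has memberships $\mu_{m,v}(k,s)\in[0,1]$ that are $\Lambda$-Lipschitz in $s$. Soft homophily bins are the main example. Subgroup 1 is the whole graph, $\mu_{1,v}\equiv1$. The error of a prediction $a\in[K]^V$ on subgroup $m$ is
$$\operatorname{err}_m(a;y)=\sum_v\pi_v\,\mu_{m,v}(y_v,S_v(y))\,\mathbf 1\{a_v\ne y_v\}.$$
For randomized predictions we take the expectation. Put $\phi^s_{m,a}(v,k)=\mu_{m,v}(k,s_v)\mathbf 1\{a_v\neq k\}$, so that $\operatorname{err}_m(a;y)=\langle\phi^{S(y)}_{m,a},y\rangle$.

Errors are not divided by subgroup size. They count all nodes, and so they bound the error mass on unlabeled nodes.

**Baselines.** We fix a finite, possibly empty, set $\mathcal B$ of predictions that do not depend on the training set. For example, $\mathcal B$ may contain the outputs of all MLPs and GCNs whose weights have a given number of bits.

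## 3 Effectiveness of one GNN on all structural patterns

**Organization.** Section 3.1 defines what can be asked of any method, and Section 3.2 describes the network. Section 3.3 shows that the network meets this benchmark. Section 3.4 identifies when a single prediction is accurate on all subgroups.

### 3.1 What can be asked of any method?

Mao et al. [1] attribute disparity to differences in aggregated features and in homophily ratios. We use differences of this kind to compare two labelings of the same graph.

**Definition 2 (Look-alike).** A labeling $y'$ of $G$ is a $(\delta,\eta)$-*look-alike* of $y$ if
$$\|S(y')-S(y)\|\le\delta\quad\text{and}\quad|\operatorname{err}_m(b;y')-\operatorname{err}_m(b;y)|\le\eta\ \text{ for all }m\text{ and }b\in\mathcal B.$$

**Definition 3 (Attainable errors).** An *oracle* is a possibly randomized rule $f$ whose prediction $f_v(y')$ may depend on every label of $y'$ except $y'_v$. It may be designed with full knowledge of $G$, the features and $y$. A vector $\theta\in[0,1]^M$ is *attainable at* $(\delta,\eta)$ if some oracle satisfies $\operatorname{err}_m(f(y');y')\le\theta_m$ for every $m$ and every $(\delta,\eta)$-look-alike $y'$ of $y$.

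Every semi-supervised method gives an oracle: to predict at $v$, run it with $v$ withheld from the training set. The errors of this oracle are the method's expected test errors. So the benchmark covers graph transformers, rewiring methods and exhaustive search.

### 3.2 How is the network built?

Fix an integer $L\ge1$ and $\beta\in(0,1)$. Let $W$ be the set of probability vectors in $\mathbb R^M$ whose coordinates are multiples of $1/(ML)$. Put
$$N=M(|\mathcal B|+|W|),\qquad\ell=\log(4LN/\beta),\qquad\gamma=(L\ell)^{-1/2}.$$
Since $|W|\le(ML+1)^M$, we have $\ell=O\big(M\log(2ML)+\log((1+|\mathcal B|)/\beta)\big)$.

From the training set we draw independent batches, as described in Appendix B.2. There are $r$ *profile batches* of rate $\alpha/(2r)$ and $L$ *audit batches* of rate $\alpha/(2L)$. The label field of a batch of rate $\rho$ equals $y_v/\rho$ on the batch and $0$ elsewhere. Call these fields $\xi^1,\dots,\xi^r$ and $\zeta^0,\dots,\zeta^{L-1}$.

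**Estimating the profile.** For $i=1,\dots,r$, let block $i$ of $\hat S$ be block $i$ of $T_{\hat S}\xi^i$. Write $T=T_{\hat S}$ and $\phi_{m,a}=\phi^{\hat S}_{m,a}$. The adjoint of $T$ is one aggregation:
$$(T^*\lambda)_v(k)=g_v(k,\hat S_v)^\top(P\lambda)_v.$$

**Hidden layers.** Each node keeps a class distribution $t^j_v$ and a vector $\lambda^j_v$. Initially $t^0_v$ is uniform and $\lambda^0=0$. The residual $U^j=\hat S-Tt^j$ measures how far $t^j$ is from explaining the profile. For $j=0,\dots,L-1$:

1. For each $w\in W$, form the prediction
$$a^{j,w}_v=\arg\max_k\ t^j_v(k)\sum_mw_m\mu_{m,v}(k,\hat S_v).$$
Let $\mathcal C_j$ consist of these predictions and the baselines.
2. Among the fields $\pm\phi_{m,a}$ with $a\in\mathcal C_j$, let $\psi^j$ maximize $\langle\psi,\zeta^j-t^j\rangle$. This selects the subgroup error that $t^j$ misjudges most.
3. Update, node by node,
$$t^{j+1}=\operatorname{softmax}\Big(\log t^j+\tfrac12T^*\big(\lambda^j+\tfrac12U^j\big)+\gamma\psi^j\Big),\qquad\lambda^{j+1}=\lambda^j+\tfrac12U^{j+1}.$$

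**Read-out.** A read-out is a distribution $q$ on $W$. It draws $w\sim q$ and a uniform $j\in\{0,\dots,L-1\}$, and outputs $a^{j,w}$. Its *imputed errors* are $\mathbb E_{w\sim q}I_m(w)$, where
$$I_m(w)=\frac1L\sum_{j<L}\langle\phi_{m,a^{j,w}},t^j\rangle.$$
The *read-out for a target* $\theta$ minimizes $\max_m(\mathbb E_qI_m-\theta_m)$. This is a linear program that uses no further labels.

The network uses at most $2L+r$ rounds of message passing, with baseline predictions treated as input features. Apart from the read-out, its only trained parameter is the choice in step 2, one index out of $2N$ per layer.

### 3.3 Can one network fit all subgroups? A local minimax theorem

**Theorem 1 (One network for all subgroups).** There is an absolute constant $C$ such that the following holds for every graph, labeling, probe, subgroup family and baseline set as in Section 2. Suppose $\alpha d\ge rL^2/\beta$, and put
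$$\delta_0=\frac{\Lambda_r\sqrt{\log K}}{L},\qquad\eta_0=\log K\sqrt{\frac\ell L}+\Lambda\delta_0+\beta.$$
With probability at least $1-\beta$ over the training set and the batches, both statements below hold.

**(a)** For every $\theta$ attainable at $(C\delta_0,C\eta_0)$, the read-out for $\theta$ has error at most $\theta_m+C\eta_0$ on every subgroup $m$.

**(b)** The imputed errors of every read-out are within $C\eta_0$ of its true errors.

The graph enters the bounds only through its average degree. No spectral gap, girth or independence of edges is needed. The hidden states do not depend on $\theta$, so one trained network covers all attainable trade-offs between majority and minority. This gives one explanation for the success of head retraining reported in [3], for a network designed to have that property.

The proof, in Appendix B, lets the network build its own adversary. Average the hidden distributions $t^j$ over the layers, and redraw every label independently from this average. The updates of $\lambda$ make the new labeling a look-alike with high probability. Under the redrawn labels, no oracle can do better than the Bayes decision for the average. The audit step ensures that the network does at least that well on the true labels.

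**Corollary 1.** On the event of Theorem 1:

**(a)** For each baseline $b$, some read-out has error at most $\operatorname{err}_m(b;y)+2C\eta_0$ on every subgroup $m$.

**(b)** Let $\mathcal A$ be any set of labelings that contains all $(C\delta_0,C\eta_0)$-look-alikes of $y$. If some method has expected test errors at most $\theta$ throughout $\mathcal A$, then some read-out has errors at most $\theta_m+C\eta_0$ for all $m$.

*Proof.* In (a), the oracle that always outputs $b$ attains $\theta_m=\min\{1,\operatorname{err}_m(b;y)+C\eta_0\}$. In (b), use the oracle defined by the method. ∎

Part (b) concerns any structural assumption that can be stated through the profile and holds with slack. Examples are bounds on the homophily histogram, on the class compatibility matrix, or on the spread of neighborhood label distributions within a class. The network matches every worst-case guarantee available under such an assumption, without being told which assumption holds.

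### 3.4 When can one prediction fit all nodes?

Take $\mathcal B=\emptyset$, and let $\operatorname{Opt}(\delta)$ be the infimum of the overall errors $\theta_1$ attainable at tolerance $\delta$. Define
$$H(\delta)=\inf_\lambda\Big\{\sum_v\pi_v\max_k\big[\mathbf 1\{k\ne y_v\}+u_v(k)-u_v(y_v)\big]+\delta\|\lambda\|\ :\ u=T_{S(y)}^*\lambda\Big\}.$$
This is a convex program. For the label probe $u=P\lambda$, so $H$ is the regularized hinge loss of the best hidden field after one aggregation.

**Theorem 2 (An index for the minimax error).** For every labeled graph, every probe and every $\delta>0$,
$$\frac12H\Big(\frac\delta{\Lambda_r}\Big)-\frac{4\Lambda_r^2}{d\delta^2}\ \le\ \operatorname{Opt}(\delta)\ \le\ H(2\Lambda\delta).$$
For the label probe,
$$\tfrac12H(\delta)-\frac4{d\delta^2}\le\operatorname{Opt}(\delta)\le H(\delta).$$

The proof is in Appendix C. The function $H$ is concave, nonnegative and nondecreasing, so changing $\delta$ by a constant factor changes $H$ by at most that factor.

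When $H$ is small, Theorem 1 gives one read-out with small overall error, and hence small error on every subgroup. When $H$ is large and $d\delta^2\gg1$, every method errs substantially on some look-alike.

For two classes and the label probe, suppose every node has $h_v\ge\frac12+c$. Then $\lambda=y/(2c)$ gives $H(\delta)\le\delta/(2c)$. If every node has $h_v\le\frac12-c$, then $\lambda=-y/(2c)$ gives the same bound. On a graph with both patterns, the right field can be very different from $\pm y$, as the next section shows.

**Summary.** At large degree, look-alike labelings are the only obstacle to serving all subgroups, up to the tolerances of Theorem 1. One set of hidden states supports every attainable trade-off, and the index $H$ tells when a trade-off is needed.

## 4 Implications for depth and supervision

Fix the probe, $K$, $M$, $|\mathcal B|$ and the additive loss. Theorem 1 then matches the benchmark at a small tolerance $\delta$ with depth $O(1/\delta)$ and $\alpha d=O(1/\delta^2)$. We show that neither order can be improved. Throughout this section we use the label probe, two classes, identical features and no baselines. Proofs are in Appendix D.

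### 4.1 The minority can require all of the depth

A *depth-$R$ network* is any rule whose output at $v$ is a function of the isomorphism type of the radius-$R$ ball around $v$. The ball carries the training labels and independent marks from a fixed finite distribution, such as batch memberships. The function may be chosen after seeing the whole labeled graph. This covers message-passing networks of any width, however their shared weights were trained.

**Theorem 3 (Depth).** Fix $\alpha\in(0,\frac12]$, $\varepsilon\in(0,\frac1{10})$ and a multiple $Q\ge\varepsilon^{-2}$ of 4. There are labeled graphs of arbitrarily large average degree with the following properties.

**(a)** Up to $\pi$-mass $O(\varepsilon)$, three quarters of the nodes have $|h_v-\frac34|\le\varepsilon$, and the rest have $|h_v-\frac14|\le\varepsilon$.

**(b)** $H(\delta)\le2Q\delta+\varepsilon$ for all $\delta>0$.

**(c)** With probability at least $1-\varepsilon$ over the training set and the marks, every depth-$\lfloor\varepsilon Q\rfloor$ network has $\pi$-weighted error rates on unlabeled homophilic nodes and on unlabeled heterophilic nodes that sum to at least $1-O(\varepsilon)$.

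At $\delta=\varepsilon/Q$ the benchmark error is at most $3\varepsilon$. Yet every network of depth at most $\varepsilon^2/\delta$ has test error at least $\frac14-O(\varepsilon)$. By contrast, Theorem 1 with $L=\lceil Q/\varepsilon\rceil$, $M=1$ and $\beta=\varepsilon$ gives overall error $O(\varepsilon)$ once the degree is large.

On these graphs a one-hop vote already classifies almost all of the homophilic majority. Up to depth $\varepsilon Q$, any gain in the minority's accuracy costs an essentially equal loss in the majority's. At depth $O(Q/\varepsilon)$ both are classified. This is an extreme, provable form of the observation in [1] that depth mainly benefits the minority.

### 4.2 Labels limit how faint a pattern can be

**Theorem 4 (Labels).** Let $\alpha\in(0,\frac12]$ and let $p$ be prime. There is a $d$-regular graph with $\frac{p+1}4\le\alpha d\le\frac{p+1}2$ and a set $\mathcal Y$ of labelings such that:

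**(a)** every $y\in\mathcal Y$ has $H(\delta)\le3\delta\sqrt{\alpha d}$ for all $\delta>0$;

**(b)** every algorithm that sees only the graph and the training labels has expected overall error at least $\frac14$ on some $y\in\mathcal Y$.

So no algorithm, at any depth, can always match the benchmark at a tolerance much smaller than $1/\sqrt{\alpha d}$.

## 5 Conclusion & Discussion

On graphs of large average degree with a random training set, one GNN can serve all subgroups of a fixed family nearly as well as their structural statistics allow. A single prediction serves them all when the index $H$ is small. Matching the benchmark at tolerance $\delta$ takes depth of order $1/\delta$ and on the order of $1/\delta^2$ labeled neighbors per node, in the worst case.

The main open problem is the regime where $\alpha d$ is bounded. Our additive loss does not vanish there, and Theorem 4 shows that the benchmark cannot always be matched at small tolerance. Appendix E lists further limitations.

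# Appendix

## A Related work

**Structural disparity.** The closest work is [1], whose PAC-Bayesian bound extends [8]. Our results differ from it in two ways.

- **Assumptions.** The bound in [1] is for a block model and one-hop aggregation. We allow any graph and labeling, but we need $\alpha d$ large and we use training labels as inputs.
- **Conclusions.** The bound in [1] controls a generalization gap. We compare one network with all methods, and we prove matching lower bounds on depth and supervision.

Han et al. [4] prove separability in a mixed block model when each pattern is given its own filter. Ma et al. [5] give sufficient conditions for graph convolution to succeed under heterophily. For sparse block models, [6] studies locally optimal message passing and [7] quantifies the value of depth. Those two papers treat bounded degree, which we do not.

**Outcome indistinguishability.** Learning a predictor whose simulated labels pass a family of tests goes back to [12, 9, 10]. The transfer of Bayes optimality from simulated to true labels is the loss outcome indistinguishability argument of [11], and step 2 of our network is an audit of that kind. Post-processing one predictor to meet group constraints appears in [13], and [14] applies these ideas to online link prediction.

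Our additions are these. The tests include nonlinear statistics of the joint labeling at every node. The competitor may see all other labels. The profile constraints are met in $O(1/\delta)$ rounds, whereas the usual boosting analysis gives $O(1/\delta^2)$.

**Optimization and minimax theory.** The update of $(t,\lambda)$ without the audit term is an optimistic Bregman primal–dual method [15, 16]. Such methods have been implemented as message passing, for example in [17]. Lemma 4 shows that the fast rate survives the audit step, which is neither smooth nor monotone.

For the label probe, $H$ is the regularized hinge loss of a linear classifier on normalized adjacency rows, as in the LINK model used in [18]. Its dual is a modulus of continuity in the sense of [19], and the passage to a least favorable distribution follows the principle in [20]. Paths are a standard source of round lower bounds in distributed optimization [21].

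## B Proof details of the local minimax theorem

Constants in $O(\cdot)$ are absolute. We may assume $\ell\le L$, since otherwise $C\eta_0\ge1$ and the theorem is trivial.

### B.1 Two facts about aggregation

Write $\|u\|_1=(\sum_v\pi_v|u_v|_1^2)^{1/2}$. Since $P$ is a contraction, the definitions give, for every soft labeling $t$,
$$\|T_su\|\le\|u\|_1,\qquad\|(T_s-T_{s'})t\|\le\Lambda\|s-s'\|,\qquad|\langle\phi^s_{m,a}-\phi^{s'}_{m,a},t\rangle|\le\Lambda\|s-s'\|.\tag{1}$$

**Lemma 1.** There are weights $\omega_v\ge0$ with $\sum_v\omega_v=1/d$ such that $\mathbb E\|Pf\|^2=\sum_v\omega_v\mathbb E|f_v|^2$ whenever the $f_v$ are independent and centered. In particular, if the labels $\tilde y_v\sim t_v$ are independent and $s$ is fixed, then $\mathbb E\|T_s(\tilde y-t)\|^2\le1/d$.

*Proof.* Expanding the square gives the identity with $\omega_v=\sum_{u\sim v}\pi_u/d_u^2$. These weights sum to $\sum_u\pi_u/d_u=1/d$. For the last claim, each $g_v(\tilde y_v,s_v)$ has variance at most 1. ∎

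**Lemma 2.** For every labeling $y'$ and every field $s$,
$$\|S(y')-s\|\le\Lambda_r\|T_sy'-s\|.$$

*Proof.* Let $x_i$ be the norm of the first $i$ blocks of $S(y')-s$, with $x_0=0$. We have
$$S(y')-s=(T_{S(y')}-T_s)y'+(T_sy'-s).$$
The first $i$ blocks of the first term do not change if we set blocks $i,\dots,r$ of both $S(y')$ and $s$ to zero. By (1), $x_i\le\Lambda x_{i-1}+\|T_sy'-s\|$. Induction on $i$ finishes the proof. ∎

### B.2 Sampling

The batch rates $\rho_i$ sum to $\alpha$, so $\alpha'=1-\prod_i(1-\rho_i)\le\alpha$. Keep each training node with probability $\alpha'/\alpha$. For a kept node, draw its batch memberships from the product of Bernoulli$(\rho_i)$ laws, conditioned on at least one success. All memberships of all nodes are then independent, with the required rates.

Put $Z=\hat S-Ty$ and $\nu=4\sqrt{\ell/L}$.

**Lemma 3.** With probability at least $1-\beta$, we have $\|Z\|\le2/L$, and
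$$|\langle\phi_{m,a},\zeta^j-y\rangle|\le\nu\qquad\text{for all }j<L,\ m\le M,\ a\in\mathcal C_j.$$

*Proof.* Let $\rho=\alpha/(2r)$, and let $g^i$ denote block $i$ of $g$. Block $i$ of $Z$ is $P$ applied to the field
$$\big(\rho^{-1}\mathbf 1\{v\in\text{profile batch }i\}-1\big)\,g^i_v(y_v,\hat S_v).$$
The factor $g^i_v(y_v,\hat S_v)$ depends only on earlier batches. Apply Lemma 1 conditionally on those batches, sum over $i$, and use $\sum_i|g_v^i|^2\le1$. This gives
$$\mathbb E\|Z\|^2\le\frac{2r}{\alpha d}\le\frac{2\beta}{L^2}.$$
By Markov's inequality, the first claim fails with probability at most $\beta/2$.

The fields $\phi_{m,a}$ with $a\in\mathcal C_j$ are determined by the profile batches and by the audit batches before $j$. Condition on these. Then $\langle\phi_{m,a},\zeta^j-y\rangle$ is a sum of independent centered terms. Each term is bounded by $2L\pi_v/\alpha\le2/L$. The total variance is at most $(2L/\alpha)\sum_v\pi_v^2\le2/L$.

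By Bernstein's inequality, the sum exceeds $2\sqrt{\ell/L}+4\ell/(3L)\le\nu$ in absolute value with probability at most $2e^{-\ell}$. A union bound over at most $LN$ sums gives failure probability at most $\beta/2$. ∎

From now on, fix an outcome in the event of Lemma 3. Lemma 2 gives
$$\|S(y)-\hat S\|\le2\Lambda_r/L=O(\delta_0).\tag{2}$$

### B.3 The hidden layers

Define
$$\kappa_j=\max_{m,\ a\in\mathcal C_j}|\langle\phi_{m,a},y-t^j\rangle|,\qquad\bar\kappa=\frac1L\sum_{j<L}\kappa_j,\qquad\bar t=\frac1L\sum_{j<L}t^j.$$

**Lemma 4.** We have $\|T\bar t-\hat S\|=O(\sqrt{\log K}/L)$ and $\bar\kappa=O(\log K\sqrt{\ell/L})$.

*Proof.* Write $\mathrm{KL}(t,t')=\sum_v\pi_v\mathrm{KL}(t_v\|t'_v)$. Put $\bar\lambda^j=\lambda^j+\frac12U^j$ and $\Delta_j=\|t^{j+1}-t^j\|_1$. At each node, $\log t^{j+1}-\log t^j$ equals $\frac12T^*\bar\lambda^j+\gamma\psi^j$ up to an additive constant. Hence
$$\mathrm{KL}(y,t^j)-\mathrm{KL}(y,t^{j+1})=\mathrm{KL}(t^{j+1},t^j)+\tfrac12\langle\bar\lambda^j,T(y-t^{j+1})\rangle+\gamma\langle\psi^j,y-t^{j+1}\rangle.\tag{3}$$
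We bound the three terms on the right from below.

*First term.* Pinsker's inequality gives $\mathrm{KL}(t^{j+1},t^j)\ge\frac12\Delta_j^2$.

*Second term.* We have $T(y-t^{j+1})=U^{j+1}-Z$. Expanding $\lambda^{j+1}=\lambda^j+\frac12U^{j+1}$ gives the identity
$$\tfrac12\langle\bar\lambda^j,U^{j+1}\rangle=\tfrac12\|\lambda^{j+1}\|^2-\tfrac12\|\lambda^j\|^2+\tfrac18\|U^j\|^2-\tfrac18\|U^{j+1}-U^j\|^2.$$
By (1), $\|U^{j+1}-U^j\|\le\Delta_j$. Since $\|Z\|\le2/L$,
$$\tfrac12\langle\bar\lambda^j,Z\rangle\le\tfrac12\|\lambda^j\|\|Z\|+\tfrac18\|U^j\|^2+\tfrac18\|Z\|^2\le\frac{\|\lambda^j\|}L+\tfrac18\|U^j\|^2+\frac1L.$$
So the second term is at least
$$\tfrac12\|\lambda^{j+1}\|^2-\tfrac12\|\lambda^j\|^2-\tfrac18\Delta_j^2-\frac{\|\lambda^j\|+1}L.$$

*Third term.* The choice of $\psi^j$ and Lemma 3 give $\langle\psi^j,y-t^j\rangle\ge\kappa_j-2\nu$. The entries of $\psi^j$ lie in $[-1,1]$, so the third term is at least
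$$\gamma\kappa_j-2\gamma\nu-\gamma\Delta_j\ \ge\ \gamma\kappa_j-2\gamma\nu-\gamma^2-\tfrac14\Delta_j^2.$$
Here $2\gamma\nu=8/L$ and $\gamma^2\le1/L$.

The terms in $\Delta_j^2$ have a nonnegative sum. Thus (3) implies
$$\tfrac12\|\lambda^{j+1}\|^2-\tfrac12\|\lambda^j\|^2+\gamma\kappa_j\le\mathrm{KL}(y,t^j)-\mathrm{KL}(y,t^{j+1})+\frac{\|\lambda^j\|+10}L.$$
Let $B=\max_{j\le L}\|\lambda^j\|$, and note that $\mathrm{KL}(y,t^0)=\log K$. Summing over $j<J$ gives, for every $J\le L$,
$$\tfrac12\|\lambda^J\|^2+\gamma\sum_{j<J}\kappa_j\le\log K+B+10.$$
Taking $J$ with $\|\lambda^J\|=B$ shows that $B=O(\sqrt{\log K})$. Taking $J=L$ then gives $\bar\kappa=O(\log K)/(\gamma L)$, which is the second claim.

Finally,
$$\hat S-T\bar t=\frac1L\sum_{j<L}U^j=\frac{2\lambda^L+U^0-U^L}{L},$$
and $\|U^0-U^L\|\le2$ by (1). This proves the first claim. ∎

### B.4 The redrawn labeling is a look-alike

Draw $\tilde y_v\sim\bar t_v$ independently over $v$.

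**Lemma 5.** If $C$ is large enough, then with probability at least $1-2\beta$ the labeling $\tilde y$ is a $(C\delta_0,C\eta_0)$-look-alike of $y$ and satisfies $\|S(\tilde y)-\hat S\|=O(\delta_0)$.

*Proof.* Since $d\ge L^2/\beta$, Lemma 1 and Markov's inequality give $\|T(\tilde y-\bar t)\|\le1/L$ with probability at least $1-\beta$. On this event, Lemmas 4 and 2 give $\|S(\tilde y)-\hat S\|=O(\delta_0)$. Together with (2), this yields $\|S(\tilde y)-S(y)\|=O(\delta_0)$.

For a baseline $b$, the quantity $\langle\phi_{m,b},\tilde y\rangle$ is a sum of independent terms in $[0,\pi_v]$. Since $\sum_v\pi_v^2\le1/d\le1/L$, Hoeffding's inequality gives
$$\Pr\big(|\langle\phi_{m,b},\tilde y-\bar t\rangle|>\sqrt{\ell/L}\big)\le2e^{-\ell}.$$
A union bound over $m$ and $b$ costs at most $\beta$. Each baseline belongs to every $\mathcal C_j$, so $|\langle\phi_{m,b},\bar t-y\rangle|\le\bar\kappa$. By (1),
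$$|\operatorname{err}_m(b;\tilde y)-\operatorname{err}_m(b;y)|\le\Lambda\|S(\tilde y)-\hat S\|+\sqrt{\ell/L}+\bar\kappa+\Lambda\|\hat S-S(y)\|=O(\eta_0).\qquad∎$$

### B.5 Proof of Theorem 1

**Part (b).** For every $w\in W$ and every $m$, the definition of $\kappa_j$, together with (1), (2) and Lemma 4, gives
$$\Big|\frac1L\sum_{j<L}\operatorname{err}_m(a^{j,w};y)-I_m(w)\Big|\le\bar\kappa+\Lambda\|S(y)-\hat S\|=O(\eta_0).$$
Averaging over $w\sim q$ proves (b).

**Part (a).** Let the oracle $f$ attain $\theta$, and put $F=f(\tilde y)$. The prediction $F_v$ does not use $\tilde y_v$, and the redrawn labels are independent. So $F_v$ is independent of $\tilde y_v$, and
$$\mathbb E\langle\phi_{m,F},\bar t\rangle=\mathbb E\langle\phi_{m,F},\tilde y\rangle.$$
On the event of Lemma 5 the oracle's guarantee applies to $\tilde y$. Outside that event, $\langle\phi_{m,F},\tilde y\rangle\le1$. Using (1), we obtain
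$$\mathbb E\langle\phi_{m,F},\bar t\rangle\le\theta_m+O(\Lambda\delta_0)+2\beta=\theta_m+O(\eta_0).\tag{4}$$

By construction, $a^{j,w}$ minimizes $\sum_mw_m\langle\phi_{m,a},t^j\rangle$ over all $a\in[K]^V$. Compare it with $a=F$, average over $j$, and take expectations. By (4),
$$w^\top I(w)\le\sum_mw_m\,\mathbb E\langle\phi_{m,F},\bar t\rangle\le w^\top\theta+O(\eta_0)\qquad\text{for all }w\in W.$$

Every probability vector $w'\in\mathbb R^M$ is within $\ell_1$-distance $1/L$ of some $w\in W$. Also $I(w)-\theta\in[-1,1]^M$. Hence
$$\max_{w'}\ \min_{w\in W}\ w'^\top\big(I(w)-\theta\big)\le O(\eta_0).$$
By von Neumann's minimax theorem,
$$\min_q\max_m\big(\mathbb E_qI_m-\theta_m\big)\le O(\eta_0).$$
The read-out for $\theta$ achieves this minimum, and part (b) converts its imputed errors into true errors. The event of Lemma 3 does not depend on $\theta$, so the conclusion holds for all attainable $\theta$ at once. ∎

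## C Proof details of the minimax index

In this section $T=T_{S(y)}$. The hinge sum in the definition of $H$ equals
$$\max_t\big\{1-\langle t,y\rangle+\langle\lambda,T(t-y)\rangle\big\},$$
where $t$ ranges over soft labelings. This set is compact and convex, so Sion's minimax theorem lets us exchange $\inf_\lambda$ and $\max_t$. The quantity $\inf_\lambda\{\langle\lambda,x\rangle+\delta\|\lambda\|\}$ is $0$ if $\|x\|\le\delta$, and $-\infty$ otherwise. Therefore
$$H(\delta)=\max\big\{1-\langle t,y\rangle:\ \|T(t-y)\|\le\delta\big\}.\tag{5}$$

**Upper bound.** Suppose $\|S(y')-S(y)\|\le\delta$. Then
$$T(y'-y)=(T-T_{S(y')})y'+S(y')-S(y)$$
has norm at most $2\Lambda\delta$, by (1). For the label probe the first term vanishes, and the norm is at most $\delta$. The oracle that always outputs $y$ has overall error $1-\langle y',y\rangle$ on $y'$. By (5), this is at most $H(2\Lambda\delta)$ in general, and at most $H(\delta)$ for the label probe.

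**Lower bound.** Put $\delta'=\delta/\Lambda_r$, and let $t$ attain (5) at $\delta'$. Draw the labels $\tilde y_v$ independently from $t'_v=(t_v+y_v)/2$. The most likely class at $v$ is $y_v$. Every oracle therefore has expected overall error at least
$$1-\langle t',y\rangle=\tfrac12H(\delta').$$

We have $\|T(t'-y)\|\le\delta'/2$. By Lemma 1, $\|T(\tilde y-t')\|\le\delta'/2$ except with probability $4/(d\delta'^2)$. In that case $\|T\tilde y-S(y)\|\le\delta'$, and Lemma 2 shows that $\tilde y$ is a look-alike at tolerance $\delta$.

Errors are at most 1. So the oracle's worst error over look-alikes is at least $\frac12H(\delta')-4/(d\delta'^2)$. This proves Theorem 2. ∎

## D Proof details of the lower bounds

### D.1 Depth

**Construction.** Arrange $Q$ blocks along a path, with types
$$(\sigma_1,\sigma_2,\dots,\sigma_Q)=(0,0,1,1,0,0,1,1,\dots,0,0,1,1).$$
Put $p_i=\frac34$ if $\sigma_i=0$, and $p_i=\frac14$ if $\sigma_i=1$. Block $i$ has $p_in_0$ nodes, where $n_0$ is a multiple of 4. Join each pair of nodes in consecutive blocks independently with probability $d_0/n_0$.

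Take two independent copies of this graph and delete isolated nodes. In the first copy, type 0 has class 1 and type 1 has class 2. In the second copy the classes are exchanged. Both classes thus contain both patterns.

The key property is that each interior block, $2\le i\le Q-1$, is adjacent to exactly one block of each type. In particular $p_{i-1}+p_{i+1}=1$.

We fix a large $d_0\ge(8Q/\varepsilon)^2$ and let $n_0\to\infty$. We use local convergence of sparse block models [22, Chapter 3]. For each fixed radius, the empirical distribution of block-marked balls converges in probability to the law of the corresponding multi-type Poisson branching process. In that process, a node of block $i$ has $\operatorname{Poisson}(d_0p_{i'})$ children in each adjacent block $i'$. The same holds with independent finite marks added.

There are countably many marked balls, so the convergence holds in total variation. The average degree also converges, to a limit that is at least $d_0/2$. Hence the $\pi$-weighted distribution converges in total variation to the same law biased by the root's degree.

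**Part (a).** In the limit, a node in an interior block has $\operatorname{Poisson}(d_0)$ neighbors, each of type 0 with probability $\frac34$, independently. Let $F_v$ be the fraction of neighbors of $v$ that have type 0. Under the degree-biased law,
$$\mathbb E\big(F_v-\tfrac34\big)^2\le1/d_0.\tag{6}$$
We have $h_v=F_v$ for type 0 and $h_v=1-F_v$ for type 1. Each block has mass $O(1/Q)$, and the two types have masses $\frac34+O(1/Q)$ and $\frac14+O(1/Q)$. Part (a) follows from (6) and Markov's inequality.

**Part (b).** Put $s_i=1-2\sigma_i$. Define $x_1,\dots,x_Q$ by
$$x_2=s_1,\qquad x_{Q-1}=s_Q,\qquad p_{i-1}x_{i-1}+p_{i+1}x_{i+1}=s_i\quad(2\le i\le Q-1).$$
Since $Q$ is even, these equations determine the even coordinates from left to right and the odd coordinates from right to left. Each step increases $|p_ix_i|$ by at most 1. So $|p_ix_i|\le Q/2$, and $|x_i|\le2Q$.

Regard $x$ as a field that is constant on blocks. In the two end blocks, $(Px)_v=s_i$ exactly. In an interior block,
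$$|(Px)_v-s_i|\le4Q\,\big|F_v-\tfrac34\big|.$$
Let $\lambda_v=\frac12x_v(\mathbf e_c-\mathbf e_{c'})$, where $c$ and $c'$ are the classes of types 0 and 1 in the copy containing $v$. Then $\|\lambda\|\le2Q$. The hinge loss at $v$ is
$$\max\{0,\,1-s_i(Px)_v\}\le|(Px)_v-s_i|.$$
By (6), the total hinge loss is at most $4Q/\sqrt{d_0}+o(1)\le\varepsilon$, with probability tending to 1. This proves (b).

**Part (c).** Let $R=\lfloor\varepsilon Q\rfloor$, and call block $i$ *deep* if $R+2\le i\le Q-R-1$. The other blocks have total mass $O(\varepsilon)$.

Consider an unlabeled root in a deep block. Every node within distance $R$ lies in an interior block. After we forget block indices, the limiting ball is therefore a $\operatorname{Poisson}(d_0)$ branching tree whose non-root nodes have independent types, each equal to 1 with probability $\frac14$. This law does not depend on the root's block. Biasing by the root's degree preserves that fact.

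Within each copy, the network's input is thus independent of the root's type, and the type determines the class. So for every function of the ball, the error probabilities given type 0 and given type 1 sum to exactly 1. The two copies have equal weight for each type, so the same holds after averaging over copies.

Convergence in total variation makes this identity hold up to $o(1)$ in the finite graph, uniformly over all functions. Now restore the blocks that are not deep, and replace types by the groups $\{h_v>\frac12\}$ and $\{h_v\le\frac12\}$. By (a), and since $\alpha\le\frac12$, each error rate changes by $O(\varepsilon)$.

All three properties hold with probability tending to 1 over the graph, the training set and the marks. By averaging, for large $n_0$ some graph satisfies (a) and (b), and satisfies (c) with conditional probability at least $1-\varepsilon$. ∎

### D.2 Labels

Start from the point–line incidence graph of the projective plane of order $p$. It is $(p+1)$-regular, and its incidence matrix $X$ satisfies $XX^\top=p\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. All its adjacency eigenvalues therefore have absolute value at least $\sqrt p$.

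Replace each vertex by a block of $b=\lfloor1/(2\alpha)\rfloor$ nodes, and each edge by a complete bipartite graph. Then $\frac14\le\alpha b\le\frac12$ and $d=b(p+1)$. Let $\mathcal Y$ be the set of labelings that are constant on blocks.

On block-constant fields, $P$ is invertible, and its inverse has norm at most
$$\frac{p+1}{\sqrt p}\le\sqrt{2(p+1)}\le\sqrt{8\alpha d}.$$
For $y\in\mathcal Y$, take the block-constant $\lambda$ with $P\lambda=y$. Its hinge loss is zero, so $H(\delta)\le3\delta\sqrt{\alpha d}$. This proves (a).

For (b), draw $y$ uniformly from $\mathcal Y$. A block contains no training node with probability $(1-\alpha)^b\ge\frac12$. In that case its class is uniform given everything the algorithm sees. The expected overall error is therefore at least $\frac14$ on average over $y$, and hence for some $y\in\mathcal Y$. ∎

## E Limitation

Theorem 1 is informative only when $\alpha d$ is large, which excludes very sparse citation graphs. It needs a uniformly random training set, so it does not cover the majority-only split proposed in [1].

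Errors are weighted by degree. Multiplying memberships by $\min\{1,d/(cd_v)\}$ gives equal weight to all nodes of degree at least $d/c$, at the cost of a factor $c$ in the additive loss. A subgroup of mass $\varepsilon$ has a meaningful guarantee only when $\eta_0\ll\varepsilon$. The lower bounds concern the tolerance $\delta$, and we do not know whether the rate $\sqrt{\ell/L}$ of the additive loss is optimal.

The benchmark is relative to the chosen probe, subgroups and baselines, and the network uses node features only through them. Its running time is exponential in $M$, and $\Lambda_r$ can be exponential in $r$. The results concern the training procedure of Section 3.2, not gradient descent on standard architectures, and we report no experiments.
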